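# A Quantum Algorithm for One-Dimensional Optimization and Its Exponential Convergence Rate under the Wiener Measure

Claude

*Autonomous unpublished manuscript*

We consider locating the global minimum of a Wiener path on the unit interval from $n$ function evaluations. With ordinary sequential observation no algorithm converges exponentially. We show that the exponential rate is attained, and cannot be exceeded, when the evaluations are quantum queries. Our algorithm reads function values to $O(n)$ bits and converges for every continuous function. Under the Wiener measure its error is at most $e^{-c_1n}$ except with probability $O(\exp(-cn/\log^7n))$. The error of every quantum algorithm exceeds $e^{-c_2n}$ except with probability at most $e^{-n}$. The least mean error is $\exp(-n^{1+o(1)})$, whereas with ordinary observations it is at least $\exp(-C\sqrt n)$. Only evaluations are counted, and the best constants are not determined.

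*Key Words:* Wiener measure; global optimization; quantum query complexity; lower bounds.

## 1. INTRODUCTION

The minimizer of a unimodal function can be located to an accuracy that is exponentially small in the number of evaluations. A Wiener path has local minima in every subinterval, and it is natural to ask how much of this speed survives.

Let $\{X(t):0\le t\le1\}$ be a Wiener process with minimum $M$, attained at $t^*$. An algorithm makes $n$ evaluations and returns a point $\hat t$. Its error is
$$\Delta_n=X(\hat t)-M.$$
We call the algorithm *classical* if it chooses each site, and finally $\hat t$, as a measurable function of the exact values seen so far and an independent random seed.

Ritter [16] showed that the best nonadaptive rate is $n^{-1/2}$. Calvin [6] studied an adaptive algorithm, with a parameter sequence $\gamma_n\uparrow\infty$, that converges for every continuous function. Theorem 6.2 of [6] states that along certain stopping times $n_k$,
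$$\exp(cn_k/\gamma_{n_k}^2)\,\Delta_{n_k}\xrightarrow{P}0,\tag{1}$$
and that the limit becomes $+\infty$ for a larger $c$. Since $\gamma_n$ is allowed to grow arbitrarily slowly, the only improvement left is the limiting case $\gamma_n\equiv1$, or a rate faster than exponential. The purpose of this paper is to give an algorithm that attains the limiting case and to prove that nothing faster is possible.

Such an algorithm cannot be classical. Calvin [7] later obtained a lower bound of order $\exp(-Cn/\log n)$ for adaptive algorithms; see the account in [8]. We record a version with summable exceptional probabilities in Proposition 6.2, and do not claim that rate as new. It shows that (1) cannot hold when $\gamma_n^2=o(\log n)$. None of our proofs depends on the results of [6].

For the mean error, Calvin, Hefter, and Herzwurm [8] obtained every polynomial rate. Grill, Valko, and Munos [11] reached error $\varepsilon$ with probability $1-\varepsilon$ using an expected $O(\log^2(1/\varepsilon))$ observations.

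We keep the measure, the error criterion, and the restriction to function values, but allow the sites to be in superposition, as in Heinrich's model [12] for numerical problems. A *quantum algorithm* acts on a Hilbert space with an orthonormal basis $|t,y,z\rangle$. Here $t$ ranges over a finite subset of $[0,1]$, $y$ over $\{0,1\}^b$, and $z$ over a finite set. A *query* is a unitary map
$$O|t,y,z\rangle=|t,\ y\oplus\beta(X(t)),\ z\rangle,\tag{2}$$
where $\beta:\mathbb R\to\{0,1\}^b$ is a Borel function that may change from query to query. An algorithm with $n$ queries prepares
$$\psi=U_nO_n\cdots U_1O_1\psi_0,$$
where the unit vector $\psi_0$ and the unitaries $U_l$ do not depend on $X$. It measures $\psi$ in the given basis, and the outcome determines $\hat t$. All of these data may depend on $n$. Intermediate measurements and random choices are allowed, since they can be deferred to the end. Probabilities refer to both the path and the measurements.

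Informally, our algorithm works as follows. It repeatedly bisects the subinterval with the least conjectured lower bound $\ell$. The conjecture is that all unusually large midpoint displacements inside the subinterval already appear on a list $\mathcal L$. Quantum searches look for displacements that are missing from the list. Each search covers a block of subintervals created consecutively, which may have very different lengths. Longer blocks are searched less often and to a greater depth. Figure 1 gives the outline, and the terms in it are defined in Section 2.

```
1. Minimize(X, N)
2.    V_1 ← [0,1];  L ← ∅;  observe X(0), X(1);  Check({1})
3.    for s ← 1 to N do
4.       if s < N/4 then I ← a leaf of least depth
5.       else I ← a leaf with the least value of ℓ(I, L)
6.       observe X at the midpoint of I;  if I is exceptional, add it to L
7.       V_{2s}, V_{2s+1} ← the two halves of I
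8.       Check(B) for each block B ending at 2s or 2s+1, shortest first
9.    return the site of the least value observed in lines 2 and 6
```

**FIG. 1.** The algorithm with $N$ bisections and $O(N)$ queries.

With $N$ a suitable fraction of $n$, this algorithm satisfies
$$P(\Delta_n>e^{-c_1n})\le C\exp(-cn/\log^7n).\tag{3}$$
On the other hand, every quantum algorithm satisfies
$$P(\Delta_n\le e^{-c_2n})\le e^{-n},\qquad P(\Delta_n>n^{-1/2})\ge e^{-Cn}.\tag{4}$$
Thus the two-sided statement of [6] holds for our algorithm with $\gamma_n\equiv1$, almost surely and without stopping times. The exponent of the accuracy in (3) is optimal up to a constant, and that of the failure probability up to a logarithmic factor. Mean error $\varepsilon$ takes $\log^{1+o(1)}(1/\varepsilon)$ queries, while a classical algorithm with a fixed number of observations needs at least $c\log^2(1/\varepsilon)$. The results are collected in Theorem 7.1.

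Quantum optimization over Hölder classes was studied in the worst case by Goćwin [9], where the rates are polynomial. We know of no earlier quantum bounds under the Wiener measure. Several of our ingredients have precedents:

- Bisection by the least lower bound is the rule used in [11]. We control it by the integral introduced in [6, Theorem 5.1].
- Guessing the answers to queries and searching for wrong guesses is due to Lin and Lin [14]; see also [2], and [15] for branch and bound. Those general theorems have constant error probability. Reducing it to $\varepsilon$ by repetition costs a factor $\log(1/\varepsilon)$, which would remove the gain in mean error.
- Exact searches were used to obtain small failure probabilities in [5]. Nested checks are familiar from interactive coding [17].
- The first bound in (4) is an analogue of the bound for ordered search [13]. Its proof uses exponential weights in the spirit of [18].

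Section 2 defines the algorithm, and Section 3 bounds its cost and proves convergence. Section 4 counts the subintervals worth bisecting, and Section 5 shows that the list is usually up to date. The lower bounds are proved in Section 6, and the error analysis is completed in Section 7. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. DEFINITION OF THE ALGORITHM

A *node* of depth $k$ is a closed dyadic subinterval $I=[u,v]$ of $[0,1]$ of length $2^{-k}$. Its two halves are its children. Let $D_j(I)$ be the set of its $2^j$ descendants $j$ generations down, with $D_0(I)=\{I\}$. Put
$$\xi_I=2^{k/2}\Big(2X\big(\tfrac{u+v}2\big)-X(u)-X(v)\Big),\qquad g_I=2^{k/2}\big(X(v)-X(u)\big),$$
and let $\mu_j(I)=\max_{J\in D_j(I)}|\xi_J|$. By Lévy's construction, under the Wiener measure $X(1)$ and the $\xi_I$ are independent standard normal variables. The children $I',I''$ of $I$ satisfy
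$$g_{I'}=(g_I+\xi_I)/\sqrt2,\qquad g_{I''}=(g_I-\xi_I)/\sqrt2.\tag{5}$$

For $j,k\ge0$ define
$$w_j=\frac{2^j}{(j+4)^{5/2}},\qquad q_k=\frac{2^k}{(k+1)^7},\qquad \theta=1+3\sum_{k\ge0}\frac1{q_k}.$$
By dominated convergence we can fix an absolute constant $K$ such that
$$\sum_{j\ge0}2^j\exp\big((\theta-K^2/2)w_j\big)\le\frac15.\tag{6}$$
Set $h_j=K\sqrt{w_j}$. Then $1<h_{j+1}/h_j<\sqrt2$ and $\sum_j2^{-j/2}h_j<\infty$.

A node $J$ is *exceptional* if $|\xi_J|>h_0$. In that case its *rank* is the integer $j$ with $h_j<|\xi_J|\le h_{j+1}$, and its *weight* is $w_j$. It is *assigned* to the node $I$ for which $J\in D_j(I)$. If its rank exceeds its depth there is no such $I$, and we call $J$ *unassigned*.

Let $\mathcal L$ be a list of exceptional nodes with their ranks. Put $a_j(I,\mathcal L)=h_i$, where $i$ is the largest of $j$ and the numbers $1+\operatorname{rank}(J)$ for $J\in\mathcal L\cap D_j(I)$. For $I=[u,v]$ of depth $k$, define
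$$r(I,\mathcal L)=\frac12\sum_{j\ge0}2^{-j/2}a_j(I,\mathcal L),\qquad \ell(I,\mathcal L)=\min\{X(u),X(v)\}-2^{-k/2}r(I,\mathcal L).$$
We omit $\mathcal L$ from the notation when it consists of all exceptional nodes. Then $a_j(I)=\min\{h_i:i\ge j,\ h_i\ge\mu_j(I)\}$, so that
$$\mu_j(I)\le a_j(I)\le h_j+\sqrt2\,\mu_j(I).\tag{7}$$

LEMMA 2.1. *On a node $I$ of depth $k$, the function $X$ differs from the linear interpolant of its endpoint values by at most $2^{-k/2}r(I)$. In particular, $\ell(I)\le\min_IX$. If $I'$ is a child of $I$, then $\ell(I')\ge\ell(I)$.*

*Proof.* Adding the midpoints of the nodes in $D_j(I)$ changes the piecewise linear interpolant by at most $\frac122^{-(k+j)/2}\mu_j(I)$. Summing over $j$ and using (7) gives the first claim.

The smaller endpoint value of $I'$ lies at most $\frac122^{-k/2}a_0(I)$ below that of $I$. Also $a_j(I')\le a_{j+1}(I)$, and hence
$$2^{-(k+1)/2}r(I')\le2^{-k/2}\big(r(I)-\tfrac12a_0(I)\big).$$
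These two facts give the last claim. ∎

We need one quantum subroutine. It is Lemma 2 of de Graaf and de Wolf [10], and is also proved in [1, Lemma 3.2].

LEMMA 2.2. *Let $f$ be a Boolean function on a set of $S$ elements, and let $\nu\ge1$ be an integer. There is a quantum procedure that always uses at most $C\sqrt{S\nu}$ evaluations of $f$ and returns a subset of $f^{-1}(1)$. If $|f^{-1}(1)|\le\nu$, it returns all of $f^{-1}(1)$ with probability one.*

The procedure runs the exact search of [4], tuned successively for $\min(\nu,S),\dots,2,1$ remaining solutions, and verifies each candidate.

We can now explain Fig. 1. The parameter $N\ge4$ is a power of two. The nodes $V_1,V_2,\dots$ are numbered in order of creation, and a *leaf* is a created node that has not been bisected. Ties go to the leftmost choice. A *block* is a set of indices of the form $\{(a-1)2^k+1,\dots,a2^k\}$, with integers $a\ge1$ and $k\ge0$.

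For a block $B$ of size $2^k$, the operation Check$(B)$ does the following for every $j$ with $w_j\le q_k$. It applies Lemma 2.2, with $\nu=\lfloor q_k/w_j\rfloor$, to search
$$\bigcup_{i\in B}D_j(V_i)\tag{8}$$
for unlisted nodes of rank $j$. It then adds the nodes found to $\mathcal L$. Line 8 checks each block after both of its halves.

Each query returns the multiple of $2^{-5N}$ in $[-2^N,2^N]$ nearest to $X(t)$. The algorithm uses these rounded values to compute ranks and in lines 5 and 9. Testing the rank of a node in superposition takes six queries, three to obtain the values and three to erase them.

## 3. COST AND CONVERGENCE

No probabilistic assumption on the function is made in this section.

THEOREM 3.1. *There is a constant $C_0$ such that the algorithm always uses at most $C_0N$ queries. For every continuous function its error tends to zero as $N\to\infty$, uniformly over the measurement outcomes.*

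*Proof.* The set (8) has $2^{k+j}$ elements, so searching it costs at most
$$C\sqrt{2^{k+j}q_k/w_j}=C\,2^k(k+1)^{-7/2}(j+4)^{5/4}$$
queries. The condition $w_j\le q_k\le2^k$ implies $j\le C(k+1)$. One check therefore costs at most $C2^k(k+1)^{-5/4}$. At most $(2N+1)2^{-k}$ blocks of size $2^k$ are checked, and $\sum_k(k+1)^{-5/4}<\infty$. Lines 2 and 6 make $N+2$ further observations. This proves the first claim.

Line 4 causes every multiple of $4/N$ to be observed. Once $2^N\ge\max|X|$, the error is therefore at most
$$\max_{|t-t'|\le4/N}|X(t)-X(t')|+2^{-5N},$$
which tends to zero. ∎

By "the algorithm with $n$ queries" we mean Fig. 1 with the largest power of two $N\le n/C_0$. If $n<4C_0$, it returns $\hat t=0$.

## 4. THE NUMBER OF NEARLY MINIMAL NODES

From now on $X$ is a Wiener process. We show that down to depth $m$ only $O(m)$ nodes have a lower bound below or close to $M$.

A *subtree* is a finite nonempty set of nodes that contains all ancestors of its members. For an integer $m\ge1$, let $G_m$ be the event that every subtree $\mathcal T$ satisfies
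$$X(1)^2+\sum_{I\in\mathcal T}\xi_I^2\le12|\mathcal T|+4m.\tag{9}$$
For a node $I$ of depth $k$ write $\omega(I)=2^{k/2}(\max_IX-\min_IX)$.

LEMMA 4.1. *We have $P(G_m)\ge1-e^{-m}$. There are constants $C$ and $H$ such that the following hold on $G_m$.*

(i) *Every subtree $\mathcal T$ satisfies $\sum_{I\in\mathcal T}r(I)\le C(|\mathcal T|+m)$.*

(ii) *In every chain $I_0\supset\dots\supset I_{m-1}$, where $I_k$ has depth $k$, at least $m/2$ nodes satisfy $\omega(I_k)\le H$.*

*Proof.* There are at most $4^\tau$ subtrees of size $\tau$, and $Ee^{\xi^2/4}=\sqrt2$ for a standard normal $\xi$. By Markov's inequality,
$$P(G_m^c)\le\sum_{\tau\ge1}4^\tau2^{(\tau+1)/2}e^{-3\tau-m}\le e^{-m}.$$

For (i), fix $j$ and choose for each $I\in\mathcal T$ a node of $D_j(I)$ attaining $\mu_j(I)$. The chosen nodes are distinct, and they lie in a subtree of size at most $(j+1)|\mathcal T|$. By (9) and the Cauchy–Schwarz inequality,
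$$\sum_{I\in\mathcal T}\mu_j(I)\le\sqrt{12(j+1)}\,(|\mathcal T|+m).$$
Multiply by $2^{-j/2}$, sum over $j$, and use (7).

For (ii), equations (5) and (9) give
$$(1-2^{-1/2})\sum_{k<m}|g_{I_k}|\le|X(1)|+\sum_{k<m}|\xi_{I_k}|\le Cm.$$
Lemma 2.1 gives $\omega(I)\le|g_I|+2r(I)$. With (i), this yields $\sum_{k<m}\omega(I_k)\le Hm/2$ for a constant $H$, and (ii) follows. ∎

Next we need an exponential tail bound for the integral studied in [6],
$$A(\varepsilon)=\int_0^1(X(t)-M+\varepsilon)^{-2}\,dt.$$

LEMMA 4.2. *For $m\ge1$, we have $P(A(2^{-m/2})>24m)\le9e^{-m}$.*

*Proof.* Put $\varepsilon=2^{-m/2}$, and let $y=i\varepsilon/2$ for an integer $i\ge2$. Consider the process
$$\sqrt{X(t)+y}\,\exp\Big(\frac18\int_0^t(X(s)+y)^{-2}ds\Big),$$
stopped when $X+y$ reaches $\varepsilon/2$. By Itô's formula it is a positive local martingale, and hence a supermartingale. Therefore
$$E\Big[\exp\Big(\frac18\int_0^1(X(s)+y)^{-2}ds\Big);\ M+y>\varepsilon/2\Big]\le\sqrt i.$$

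If $M\ge-1/\varepsilon$, then $\varepsilon/2<M+y\le\varepsilon$ for some $2\le i\le4\varepsilon^{-2}$. For this $i$ the last integral is at least $A(\varepsilon)$. Summing over $i$ gives
$$E[e^{A(\varepsilon)/8};\ M\ge-1/\varepsilon]\le8\varepsilon^{-3}.$$
By the reflection principle, $P(M<-1/\varepsilon)\le\exp(-2^{m-1})$. The probability in the lemma is thus at most
$$8\cdot2^{3m/2}e^{-3m}+\exp(-2^{m-1})\le9e^{-m}.\qquad∎$$

THEOREM 4.1. *Let $\mathcal S_m$ be the set of nodes $I$ of depth less than $m$ with $\ell(I)\le M+2^{-m/2}$. There is a constant $C_1\ge1$ such that, with probability at least $1-10e^{-m}$, the event $G_m$ occurs and $|\mathcal S_m|\le C_1m$.*

*Proof.* Put $\varepsilon=2^{-m/2}$, and suppose that $G_m$ occurs and $A(\varepsilon)\le24m$. By Lemma 2.1, $\mathcal S_m$ is a subtree. Let $\tau$ be its size, and let $\mathcal P$ consist of the children of its members that are not themselves members. The $\tau+1$ nodes of $\mathcal P$ partition $[0,1]$, apart from endpoints. By (5) and (9),
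$$\sum_{J\in\mathcal P}g_J^2=X(1)^2+\sum_{I\in\mathcal S_m}\xi_I^2\le12(\tau+m).\tag{10}$$

Let $J\in\mathcal P$ have parent $I$, of depth $k<m$. On $I$, Lemma 2.1 gives
$$X\le\ell(I)+2^{-k/2}\big(|g_I|+2r(I)\big).$$
Moreover $|g_I|\le\sqrt2|g_J|+|\xi_I|$, $|\xi_I|\le2r(I)$, and $\varepsilon\le2^{-k/2}$. Hence on $J$,
$$X-M+\varepsilon\le2^{-k/2}R_J,\qquad R_J=2+\sqrt2|g_J|+4r(I).$$
By (10) and Lemma 4.1(i), $\sum_JR_J\le C(\tau+m)$. Since $J$ has length $2^{-k-1}$, Jensen's inequality yields
$$24m\ge A(\varepsilon)\ge\sum_{J\in\mathcal P}\frac1{2R_J^2}\ge\frac{c\,\tau^3}{(\tau+m)^2}.$$
This forces $\tau\le C_1m$. ∎

## 5. BEHAVIOR OF THE LIST

In this section we study the *idealized* algorithm. It uses true ranks in place of computed ranks and is otherwise unchanged. The idealization is removed in Section 7.

Call step $s$ *informed* if, when it begins, $\mathcal L$ contains every exceptional node assigned to $V_1,\dots,V_{2s-1}$. Our goal is to show that most steps are informed. We first dispose of the dependence caused by the adaptive choice of the $V_i$.

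LEMMA 5.1. *On a suitable probability space there are independent, identically distributed variables $W_1,\dots,W_{2N}\ge0$ such that the exceptional nodes assigned to $V_i$ have total weight at most $W_i$, and*
$$E[e^{\theta W_i};\ W_i>0]\le1/4.$$

*Proof.* For a standard normal $\xi$, put
$$\pi_j=1-\frac{P(|\xi|\le h_j)}{P(|\xi|\le h_{j+1})}\le P(|\xi|>h_j)\le e^{-K^2w_j/2}.$$
Take independent Bernoulli variables $\eta_{J,j}$ with means $\pi_j$, one for each node $J$ and each $j\ge0$. Declare the rank of $J$ to be the largest $j$ with $\eta_{J,j}=1$, and declare $J$ nonexceptional if there is none. This gives the correct distribution, because $\prod_{i\ge j}(1-\pi_i)=P(|\xi|\le h_j)$. Generate $\xi_J$ from its conditional law given this information, using an independent uniform variable attached to $J$. Together with an independent $X(1)$, these coefficients define a Wiener path.

The law of the outcome of a search depends only on which nodes of the searched set pass the test. We may therefore generate the outcomes from a further sequence of independent uniform variables.

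For each node $I$, let $Z_I$ consist of the uniform variable attached to $I$ and all $\eta_{J,j}$ with $j\ge0$ and $J\in D_j(I)$, indexed by position relative to $I$. Let $Z_*$ consist of $X(1)$, the variables generating the search outcomes, and the $\eta_{J,j}$ for which $j$ exceeds the depth of $J$. These collections are independent, and the $Z_I$ are identically distributed.

The collection $Z_*$, together with the collections of $I$ and its ancestors, determines $X$ at the endpoints and midpoint of $I$. It also determines whether a node $J\in D_j(I)$ has rank $j$, since that depends only on the $\eta_{J,i}$ with $i\ge j$. These are the only facts that the algorithm uses when it bisects or checks $I$.

By induction, $V_i$ is a function of $Z_*,Z_{V_1},\dots,Z_{V_{i-1}}$, and it differs from all earlier nodes. Conditionally on these variables, $Z_{V_i}$ therefore has its original law. Thus the $Z_{V_i}$ are independent and identically distributed.

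Set $W_i=\sum_jw_j\sum_{J\in D_j(V_i)}\eta_{J,j}$. This dominates the weight assigned to $V_i$. Summing over the possible nonempty finite sets of nonzero terms, and using (6), we obtain
$$E[e^{\theta W_i};\ W_i>0]\le\prod_j(1+\pi_je^{\theta w_j})^{2^j}-1\le e^{1/5}-1<\frac14.\qquad∎$$

We now attach two numbers to each block $B\subset\{1,\dots,2N\}$. If $B=\{i\}$, put $\operatorname{in}(B)=W_i$. If $B$ has halves $B',B''$, put $\operatorname{in}(B)=\operatorname{out}(B')+\operatorname{out}(B'')$. In both cases, with $|B|=2^k$, put
$$\operatorname{out}(B)=\operatorname{in}(B)\,1_{\{\operatorname{in}(B)>q_k\}}.$$
Call $B$ *heavy* if $\operatorname{out}(B)>0$. These quantities depend only on the $W_i$ with $i\in B$.

LEMMA 5.2. *After Check$(B)$, the unlisted exceptional nodes assigned to $\{V_i:i\in B\}$ have total weight at most $\operatorname{out}(B)$. Moreover, there are constants $\phi_k$ with $\sum_k\phi_k\le1/20$ such that a block of size $2^k$ is heavy with probability at most $\phi_ke^{-q_k}$.*

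*Proof.* The list only grows. By induction, the weight in question is therefore at most $\operatorname{in}(B)$ before the check. This proves the first claim when $\operatorname{in}(B)>q_k$. Otherwise, for each $j$ at most $\lfloor q_k/w_j\rfloor$ of these nodes have rank $j$. They are exactly the solutions of the search in (8), so Lemma 2.2 finds them all.

Put $\theta_{-1}=\theta$ and $\theta_k=\theta_{k-1}-3/q_k$, so that $\theta_k>1$. For $|B|=2^k$ let
$$\phi_k=E[e^{\theta_k\operatorname{out}(B)};\ B\text{ heavy}].$$
A heavy block has $\operatorname{out}(B)=\operatorname{in}(B)>q_k$. This gives the probability bound, and also
$$\phi_k\le e^{-3}E[e^{\theta_{k-1}\operatorname{in}(B)};\ \operatorname{in}(B)>0].$$
By Lemma 5.1, $\phi_0\le e^{-3}/4$. For $k\ge1$, independence of the two halves gives inductively
$$\phi_k\le e^{-3}(2\phi_{k-1}+\phi_{k-1}^2)\le\phi_{k-1}/6.$$
Hence $\sum_k\phi_k\le1/20$. ∎

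THEOREM 5.1. *Let $\lambda=(2+\log_2N)^{-7}$. With probability at least $1-e^{-\lambda N/10}$, at most $N/4$ steps of the idealized algorithm are not informed.*

*Proof.* Any two blocks are nested or disjoint. Let $Y$ be the total size of the maximal heavy blocks in $\{1,\dots,2N\}$. We first show that at most $Y$ steps are not informed.

The binary expansion of $2s-1$ partitions $\{1,\dots,2s-1\}$ into blocks of strictly decreasing size. Each such block $B$ has been checked before step $s$, and satisfies $\max B\le2s-1<\max B+|B|$. If step $s$ is not informed, one of these blocks is heavy by Lemma 5.2. The maximal heavy block $B^*$ containing it then satisfies
$$\min B^*\le2s-1<\max B^*+|B^*|.$$
For a given $B^*$ there are at most $|B^*|$ such values of $s$, as required.

Expanding $e^{\lambda Y}=\prod_{B^*}\big(1+(e^{\lambda|B^*|}-1)\big)$ gives
$$e^{\lambda Y}\le\sum_{\mathcal B}\prod_{B\in\mathcal B}(e^{\lambda|B|}-1)1_{\{B\text{ heavy}\}},$$
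where $\mathcal B$ runs over all families of disjoint blocks in $\{1,\dots,2N\}$. Disjoint blocks are independent, and $\lambda2^k\le q_k$ whenever $2^k\le2N$. Using $e^x-1\le xe^x$, we obtain
$$Ee^{\lambda Y}\le\exp\Big(\sum_{2^k\le2N}\frac{2N}{2^k}\,\phi_ke^{-q_k}\,\lambda2^ke^{\lambda2^k}\Big)\le e^{\lambda N/10}.$$
By Markov's inequality, $P(Y>N/4)\le e^{-\lambda N/10}$. ∎

## 6. LOWER BOUNDS

We turn to arbitrary algorithms. The idea is to reveal the path from the outside toward its minimizer. A single query can move the dependence of the quantum state on the path only a little further inward.

Almost surely $t^*$ is unique and is not a dyadic rational. Let $I_k=[u,v]$ be the node of depth $k$ containing it. Let $\mathscr G_k$ be generated by $I_k$ and the restriction of $X$ to $[0,1]\setminus(u,v)$. These σ-fields increase, and up to null sets they generate the whole path.

Let $M^{(k)}$ be the minimum of $X$ outside $(u,v)$. For a fixed node, the event that it contains $t^*$ is almost surely the event that the inside minimum is below the outside minimum. Consequently, given $\mathscr G_k$, the process
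$$Y_k(s)=2^{k/2}\big(X(u+2^{-k}s)-M^{(k)}\big),\qquad0\le s\le1,$$
is a Brownian bridge between known values $a,b\ge0$, conditioned to have a negative minimum.

Call $k$ *regular* if $a,b\le H$, with $H$ as in Lemma 4.1. Let $\sigma_0<\sigma_1<\cdots$ be the regular depths; they are stopping times for $\{\mathscr G_k\}$. Since $M^{(k)}\ge M$, we have $a,b\le\omega(I_k)$. Lemma 4.1(ii) with $m=2i+2$ therefore gives
$$P(\sigma_i>2i+1)\le e^{-2i-2}.\tag{11}$$
In particular, all the $\sigma_i$ are almost surely finite. Put $\mathscr H_i=\mathscr G_{\sigma_i}$, and let $J_i$ be the open interval with the same endpoints as $I_{\sigma_i}$.

LEMMA 6.1. *There is a constant $0<\zeta<1$ such that for every fixed $t$ and all $k\ge i$,*
$$P(t\in J_k\mid\mathscr H_i)\le\zeta^{4(k-i)}.\tag{12}$$
*Given $\mathscr H_i$, the minimum $M$ has a density bounded by $(4H+2)2^{\sigma_i/2}$.*

*Proof.* Let $\kappa>0$ be the probability that a standard Brownian bridge falls below $-H-1$ on $[0,1/2]$ and stays above $-1$ on $[1/2,1]$. On this event, the sum of the bridge and any linear function with values in $[0,H]$ has a negative minimum, attained in the left half.

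By symmetry, at a regular depth each half of the current node contains $t^*$ with conditional probability at least $\kappa$. A fixed $t$ is interior to at most one half, so
$$P(t\in J_{i+1}\mid\mathscr H_i)\le(1-\kappa)1_{\{t\in J_i\}}.$$
Iteration gives (12) with $\zeta=(1-\kappa)^{1/4}$.

The formula for the minimum of a Brownian bridge gives
$$P(\min Y_k<-y\mid\mathscr G_k)=\exp(-2y(a+b+y)),\qquad y\ge0.$$
When $a,b\le H$, the corresponding density is at most $4H+4ye^{-2y^2}\le4H+2$. Rescaling proves the second claim. ∎

THEOREM 6.1. *There are constants $\alpha>0$ and $C$ such that every quantum algorithm with $n$ queries satisfies*
$$P(\Delta_n\le\varepsilon)\le C^{\,n+1}\varepsilon^\alpha,\qquad\varepsilon>0.$$
*The same bound holds for $P(|\hat M-M|\le\varepsilon)$ if the algorithm instead returns a number $\hat M$.*

*Proof.* Regard the state as a vector-valued function of the path, with norm $\|\varphi\|=(E|\varphi|^2)^{1/2}$. Let $Q_i$ be conditional expectation given $\mathscr H_i$, which is an orthogonal projection. Put $\Pi_0=Q_0$ and $\Pi_i=Q_i-Q_{i-1}$. By martingale convergence, $\varphi=\sum_i\Pi_i\varphi$.

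We claim that every query $O$ satisfies
$$\|(1-Q_k)OQ_i\|\le\zeta^{2(k-i)},\qquad k\ge i.\tag{13}$$
Let $\varphi$ be $\mathscr H_i$-measurable, and decompose it by site as $\varphi=\sum_t|t\rangle\otimes\varphi_t$. By (2), $O\varphi=\sum_t|t\rangle\otimes O_t\varphi_t$, where the unitary $O_t$ depends only on $X(t)$. The vector
$$\sum_t1_{\{t\notin J_k\}}|t\rangle\otimes O_t\varphi_t$$
is $\mathscr H_k$-measurable. The distance from $O\varphi$ to this vector bounds its distance to the range of $Q_k$. Hence by (12),
$$\|(1-Q_k)O\varphi\|^2\le\sum_tE\big[1_{\{t\in J_k\}}|\varphi_t|^2\big]\le\zeta^{4(k-i)}\|\varphi\|^2,$$
which proves (13).

Define $\|\varphi\|_*=\sum_i\zeta^{-i}\|\Pi_i\varphi\|$. The norm of $\Pi_kO\Pi_i$ is at most $1$ for $k\le i$. By (13) it is at most $\zeta^{2(k-1-i)}$ for $k>i$. Therefore, for every $i$,
$$\sum_k\zeta^{i-k}\|\Pi_kO\Pi_i\|\le\Lambda,\qquad\Lambda=\frac{1+\zeta^{-1}}{1-\zeta},$$
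and so $\|O\varphi\|_*\le\Lambda\|\varphi\|_*$. The unitaries $U_l$ commute with all the $Q_i$, so they preserve $\|\cdot\|_*$. Since $\|\psi_0\|_*=1$, the final state satisfies
$$\|(1-Q_i)\psi\|\le\zeta^i\|\psi\|_*\le\Lambda^n\zeta^i.\tag{14}$$

Suppose that measurement outcome $x$ produces the estimate $\hat M(x)$. Let $F$ be the projection that multiplies coordinate $x$ by the indicator of the event
$$\{|\hat M(x)-M|\le\varepsilon,\ \sigma_i\le2i+1\}.$$
Conditioning on $\mathscr H_i$ and using the density bound in Lemma 6.1 gives $\|FQ_i\psi\|^2\le C2^i\varepsilon$. By (11) and (14),
$$P(|\hat M-M|\le\varepsilon)\le e^{-2i}+\|F\psi\|^2\le e^{-2i}+2\Lambda^{2n}\zeta^{2i}+C2^i\varepsilon.$$
We may assume $\varepsilon\le1$. Taking $i=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ proves the assertion about $\hat M$.

If the algorithm returns a point $\hat t$, append one query that reads $X(\hat t)$ to within $\varepsilon$ whenever $|X(\hat t)|\le R$. Call the result $\hat M$. Then
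$$P(\Delta_n\le\varepsilon)\le P(|\hat M-M|\le2\varepsilon)+P(\max|X|>R).$$
The bound already proved does not depend on $R$. Let $R\to\infty$ and enlarge $C$. ∎

The next proposition limits the failure probability, even for a modest accuracy. Its quantum part uses the hybrid argument of [3].

PROPOSITION 6.1. *For $n\ge1$, every quantum algorithm satisfies $P(\Delta_n>n^{-1/2})\ge e^{-Cn}$, and every classical algorithm satisfies $P(\Delta_n>n^{-1/4})\ge e^{-C\sqrt n}$.*

*Proof.* Let $\Omega_h=\{\max|X|\le h\}$. The standard alternating series for its probability gives
$$P(\Omega_h)\ge\frac8{3\pi}\exp\Big(-\frac{\pi^2}{8h^2}\Big).$$
Divide $[0,1]$ into $S$ equal open cells, and let $f_i$ be the symmetric tent of height $4h$ on cell $i$. For a path $x\in\Omega_h$, the error on $x-f_i$ is at least $2h$ unless $\hat t$ lies in cell $i$. Let $p_i(x)$ be the probability that $\hat t$ lies in cell $i$ on input $x-f_i$.

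For a quantum algorithm, let $b_{il}$ be the norm of the part of the state with site in cell $i$, just before query $l$ on input $x$. Changing the queries one at a time gives
$$|\psi(x-f_i)-\psi(x)|\le2\sum_{l=1}^nb_{il}.$$
Since $\sum_ib_{il}^2\le1$, the squares of these distances sum over $i$ to at most $4n^2$. Thus $\sum_ip_i(x)\le2+8n^2$, and we take $S=20n^2$.

For a classical algorithm with a fixed seed, the runs on $x$ and $x-f_i$ coincide unless the former observes a point of cell $i$. Thus $\sum_ip_i(x)\le n+1$, and we take $S=4n$. In both cases the average of the $p_i(x)$ is at most $1/2$.

We have $\int(f_i')^2\,dt=64h^2S$, and on $\Omega_h$ we have $|\int f_i'\,dX|\le32h^2S$. By the Cameron–Martin formula,
$$P(\Delta_n>h)\ge e^{-64h^2S}E[1-p_i(X);\ \Omega_h].$$
Averaging over $i$ gives the lower bound $\frac12e^{-64h^2S}P(\Omega_h)$. Take $h=n^{-1/2}$ in the quantum case and $h=n^{-1/4}$ in the classical case. ∎

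For comparison, we derive the classical rate of [7] in the form used in the Introduction.

PROPOSITION 6.2. *For all sufficiently large $n$, every classical algorithm satisfies*
$$P\big(\Delta_n\le\exp(-Cn/\log n)\big)\le\exp(-n^{1/3}).$$

*Proof.* Let $m=\lceil40(H+1)^2n/\log n\rceil$, which is at most $n$ for large $n$. Take a chain of nodes $[0,1]=\hat I_0\supset\dots\supset\hat I_m$ of successive depths containing $\hat t$. Observe $X$ additionally at $\hat t$ and at the endpoints of these nodes.

For $k<m$, consider the child of $\hat I_k$ that is not in the chain. These children have disjoint interiors, which contain none of the additional sites. Fewer than $m/4$ of them contain more than $4n/m$ sites in their interior. On $G_m$, Lemma 4.1(ii) therefore provides at least $m/4$ values of $k$ with the following property: the child contains a gap between neighboring sites that has length at least $2^{-k}m/(10n)$ and endpoint values at most $X(\hat t)+H2^{-k/2}$.

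The existence of these gaps is determined by the observations. Given the observations, the gaps carry independent Brownian bridges. Each falls below $X(\hat t)-2^{-m/2}$ with probability at least
$$\exp(-20(H+1)^2n/m)\ge n^{-1/2}.$$
Hence $P(\Delta_n\le2^{-m/2})\le e^{-m}+\exp(-m/(4\sqrt n))$, which implies the claim. ∎

By the Borel–Cantelli lemma, any sequence of classical algorithms almost surely has $\Delta_n>\exp(-Cn/\log n)$ for all large $n$. The same is then true along any random times tending to infinity.

## 7. ASYMPTOTIC ERROR ANALYSIS

It remains to combine Theorems 4.1 and 5.1 and to account for rounding.

PROPOSITION 7.1. *There are constants $c_1,c,C>0$ such that the algorithm with $n$ queries satisfies* (3) *for all $n\ge2$.*

*Proof.* We may assume that $N$ is large. Every node that the algorithm can examine then has depth at most $N+C\log N\le2N$.

If $\max|X|\le2^N$, rounding changes each value by at most $2^{-5N-1}$. It then changes each coefficient of depth at most $2N$ by at most $2^{1-4N}$. For a standard normal $\xi$, the probability that $|\xi|$ lies within $2^{1-4N}$ of some $h_j$ is at most $C2^{-4N}$, since $\sum_j\exp(-h_j^2/8)<\infty$. There are fewer than $2^{2N+1}$ nodes to consider.

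Thus, outside a set of paths of probability $C2^{-2N}$, we have $\max|X|\le2^N$ and all computed ranks are correct. On the remaining paths the actual and idealized algorithms have the same output distribution. It suffices to treat the idealized algorithm on $\{\max|X|\le2^N\}$.

Put $d_0=\log_2(N/4)$. The steps $s<N/4$ bisect every node of depth less than $d_0$, and line 6 lists the exceptional ones. By (6), the probability that there is an unassigned node of depth at least $d_0$ is at most
$$\sum_{d\ge d_0}2^d\exp(-K^2w_{d+1}/2)\le\exp(-w_{d_0+1})\le\exp(-cN/\log^{5/2}N).$$

Let $m=\lfloor N/(2C_1)\rfloor$. Suppose that there is no such unassigned node and that the conclusions of Theorems 4.1 and 5.1 hold. All the excluded events together have probability at most $C\exp(-cN/\log^7N)$.

Consider an informed step $s\ge N/4$ and a leaf $I$. A node $J\in D_j(I)$ affects $a_j(I)$ only if its rank is at least $j$. Such a node is either assigned to $I$ or an ancestor of $I$, or is unassigned. In each case it is on the list. Therefore $\ell(I,\mathcal L)=\ell(I)$ for every leaf.

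A leaf containing $t^*$ has $\ell\le M$ by Lemma 2.1. Allowing for rounding, the leaf chosen at this step satisfies
$$\ell(I)\le M+2^{-5N}\le M+2^{-m/2}.\tag{15}$$

There are more than $N/2$ informed steps with $s\ge N/4$, and they bisect distinct nodes. Since $|\mathcal S_m|\le N/2$, one of these nodes, say $I$, has depth $k\ge m$. Lemma 4.1(i), applied to $I$ and its ancestors, gives $r(I)\le C(k+1+m)$. Both endpoints of $I$ have been observed, so (15) implies
$$\Delta_n\le2^{-m/2}+2^{-k/2}r(I)+2^{-5N}\le Cm2^{-m/2}.$$
Finally, $N>n/(2C_0)$. The last bound is therefore at most $e^{-c_1n}$ for a constant $c_1>0$ and all large $n$. Enlarging $C$ in (3) covers the remaining $n$. ∎

We can now state the main result.

THEOREM 7.1. *There are constants $0<c_1<c_2<\infty$ and $c,C>0$ such that the following hold under the Wiener measure for all $n\ge2$.*

(i) *The algorithm of Section 2 with $n$ queries satisfies*
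$$P(\Delta_n>e^{-c_1n})\le C\exp(-cn/\log^7n),\qquad E\Delta_n\le C\exp(-cn/\log^7n).$$

(ii) *Every quantum algorithm with $n$ queries satisfies*
$$P(\Delta_n\le e^{-c_2n})\le e^{-n},\qquad P(\Delta_n>n^{-1/2})\ge e^{-Cn},\qquad E\Delta_n\ge e^{-Cn}.$$

(iii) *Every classical algorithm with $n$ observations satisfies $E\Delta_n\ge e^{-C\sqrt n}$.*

*In particular, if the algorithm of Section 2 is run on the same path for each $n$, then almost surely*
$$e^{-c_2n}<\Delta_n\le e^{-c_1n}\qquad\text{for all sufficiently large }n.$$

*Proof.* The first bound in (i) is Proposition 7.1. The second follows from it by the Cauchy–Schwarz inequality, because $\Delta_n\le2\max|X|$ and $\max|X|$ has a finite second moment. The first bound in (ii) is Theorem 6.1 with $\varepsilon=e^{-c_2n}$ and $c_2$ large. The other bounds in (ii) and (iii) follow from Proposition 6.1 after enlarging $C$. The last assertion follows from the Borel–Cantelli lemma. ∎

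The number of queries need not be known in advance. Running Fig. 1 for $N=4,8,16,\dots$ and reporting the result of the last completed run changes only the constants in (i).

Our proof gives a very small value of $c_1$, and we have not tried to minimize the power of the logarithm. We do not know whether some logarithmic factor is necessary in the exponent of the mean error.
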